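\documentclass[onecolumn,amsmath,amssymb,aps,prb]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\COE}{\mathrm{COE}}
\newcommand{\CUE}{\mathrm{CUE}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Powers of the circular orthogonal ensemble split into independent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral form factor of free fermions with quasienergies from the circular unitary ensemble (CUE) factorizes at integer times. We ask whether the spectrum has a hidden product structure in the presence of time-reversal symmetry, and show that it does. Let $U$ be an $L\times L$ matrix from the circular orthogonal ensemble (COE). For every $L$ and every integer $t\ge1$, the spectrum of $U^t$ is distributed exactly as a superposition of independent blocks. At most two blocks are COEs. Each of the others is a CUE matrix of dimension at most $\lceil L/t\rceil$ together with a rank-one perturbation of the same matrix. This extends Rains' power-map theorem to Dyson index $\beta=1$. None of the blocks splits further. No splitting occurs for irrational $\beta$, and for $L=3$, $t=2$ it occurs only at $\beta=1,2$. As an application, for $\beta=1,2$ and $t/L\to\tau\in(0,\infty)$, we find the asymptotic joint density of all $L$ eigenvalues of $U^t$. Their total variation distance from independent uniform phases has an explicit limit, which is smaller than one at every point of the ramp.
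\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Free fermions with chaotic single-particle dynamics have many-body spectra that are neither Poissonian nor of Wigner--Dyson type. The best known symptom is a spectral form factor (SFF) whose ramp is exponential~\cite{Winer,Liao}. Ikeda, Vidmar and Flynn~\cite{IVF,FVI} introduced a solvable model of this effect. One takes the eigenangles $\theta_1,\dots,\theta_L$ of a matrix $U$ from the circular ensemble with Dyson index $\beta$ and sets, for $\beta=1,2$,
\begin{equation}\label{eq:model}
\mU_\beta=\exp\Big(-i\sum_{j=1}^L\theta_jn_j\Big),\qquad
\mK_\beta(L,t)=\big\langle|\tr\mU_\beta^t|^2\big\rangle=\Big\langle\prod_{j=1}^L(2+2\cos t\theta_j)\Big\rangle .
\end{equation}
Throughout, $t$ is a positive integer and $L=Nt+r$ with $0\le r<t$. By counting dimers, Ref.~\cite{IVF} proved that
\begin{equation}\label{eq:IVF}
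\mK_2(L,t)=\mK_2(N+1,1)^r\,\mK_2(N,1)^{t-r}.
\end{equation}
The orthogonal and symplectic ensembles were treated there by transfer matrices, and no factorization was reported for them.

Equation~\eqref{eq:IVF} reflects an identity between whole spectra. Rains~\cite{Rains03} proved that
\begin{equation}\label{eq:Rains}
\CUE_L^{\,t}\eqd\CUE_{N+1}^{\oplus r}\oplus\CUE_N^{\oplus(t-r)},
\end{equation}
where the left side is the spectrum of $U^t$ and $\oplus$ denotes the superposition of independent spectra. At time $t$, the CUE fermions therefore have the spectrum of $t$ independent small systems.

Is there any such independence in a time-reversal symmetric system? There are reasons to doubt it. The proof of \eqref{eq:Rains} uses the fact that the CUE density is a trigonometric polynomial, and the COE density is not one. Moreover, $\mK_1$ does not reach its plateau at any finite time~\cite{IVF}, so correlations survive in every power of a COE matrix.

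We show that the answer is nevertheless yes, for every $L$ and $t$. The independent pieces are mostly of a new kind: a Haar unitary $V$ accompanied by a copy of $V$ with a random phase inserted on one site (Theorem~\ref{thm:main}). The case $t=2$ already gives two simple relations between Dyson's ensembles,
\begin{equation}\label{eq:squares}
\COE_{2n+1}^{\,2}\eqd\COE_{n+1}\oplus\COE_n,\qquad
\mathrm{alt}\big(\COE_{2n}^{\,2}\big)\eqd\CUE_n .
\end{equation}
Here alt keeps every second level around the circle, a fair coin selecting one of the two alternating subsets. Recall that every second level of $\COE_{2n}$ itself forms the circular symplectic ensemble (CSE)~\cite{MehtaDyson}. We also prove that the pieces cannot be split further, and give an arithmetic condition on $\beta$ that any splitting requires (Theorem~\ref{thm:split}). Finally, for $\beta=1,2$ and $t$ proportional to $L$, we use the decomposition to find the asymptotic joint density of the spectrum of $U^t$ (Theorem~\ref{thm:density}).

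Several earlier results are close to ours. Rains treated Haar measure on compact groups~\cite{Rains97,Rains03}, and Dubach extended \eqref{eq:Rains} to the complex Ginibre ensemble and related determinantal processes~\cite{Dubach}. For $\beta=1$, a separation of odd- and even-numbered levels is known after superposing two spectra~\cite{Gunson,FR01}, and after folding one spectrum by a reflection~\cite{BL,BF}. Forrester and Rains realized such interlacing densities by rank-one perturbations~\cite{FR05,FR06}, and we use that idea. These relations are reviewed in Ref.~\cite{ForresterReview}. We know of no earlier power-map theorem for the COE. For the CUE, Eq.~\eqref{eq:Rains} has been used to study the empirical measure of $U^t$~\cite{Meckes}, and to obtain sharp total variation estimates for one trace and for the levels in a microscopic window~\cite{Irfan}. Theorem~\ref{thm:density} concerns all $L$ levels at once and appears to be new for the CUE as well.

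Section~\ref{sec:overview} defines the blocks and states the decomposition, which is proved in Sec.~\ref{sec:COE}. Section~\ref{sec:other} deals with indecomposability and with other values of $\beta$. Section~\ref{sec:distance} compares the spectrum of $U^t$ with independent phases. Section~\ref{sec:circuits} translates the decomposition into shallow matchgate circuits, and Sec.~\ref{sec:conclusion} concludes.

\section{Overview of the power map}\label{sec:overview}

\subsection{Notation and generating functional}

Let $\Delta(\bm x)=\prod_{j<k}|e^{ix_j}-e^{ix_k}|$. The circular ensemble with index $\beta>0$ has density proportional to $\Delta(\bm\theta)^\beta$. We take angles in $[0,2\pi)$ and write
\begin{equation}
I_n=\Big\{-\frac{n-1}2,\,-\frac{n-3}2,\,\dots,\,\frac{n-1}2\Big\},\qquad I_0=\emptyset .
\end{equation}
For real $\gamma$ and $0\le x_1<\dots<x_n<2\pi$, the Vandermonde formula reads
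\begin{equation}\label{eq:vdm}
\det\big[e^{iux_j}\big]_{u\in\gamma+I_n,\;1\le j\le n}=i^{n(n-1)/2}\,e^{i\gamma\sum_jx_j}\,\Delta(\bm x).
\end{equation}

For a random spectrum $X=\{x_1,\dots,x_m\}$ and a trigonometric polynomial $f(x)=\sum_kf_ke^{ikx}$, define
\begin{equation}
G_X[f]=\Big\langle\prod_{j=1}^mf(x_j)\Big\rangle,\qquad T_k=\sum_{j=1}^me^{ikx_j}.
\end{equation}
The functional $G_X$ is homogeneous of degree $m$ in the $f_k$. Up to multinomial factors, its coefficients are the Fourier coefficients of the symmetrized law of $X$, so it determines that law. For independent spectra, $G_{X\oplus X'}=G_XG_{X'}$.

\subsection{Impurity blocks and the decomposition}

Fix $n\ge1$ and $0\le\gamma\le1/2$. Let $V$ be Haar distributed on $\mathrm U(n)$, and let $\varphi\in(0,2\pi)$ be independent of $V$, with density proportional to
\begin{equation}\label{eq:phi}
\sin^{n-1}(\varphi/2)\,\cos\big[\gamma(\pi-\varphi)\big].
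\end{equation}
This function is positive because $\gamma\le 1/2$. Put $R_\varphi=\mathrm{diag}(e^{i\varphi},1,\dots,1)$. The \emph{impurity block} $\B_n(\gamma)$ is the set of $2n$ eigenangles of $V$ and $VR_\varphi$ taken together. Its law is invariant under rotations of the circle. Blocks with $n=0$ are empty.

\begin{theorem}\label{thm:main}
Let $L,t\ge1$ be integers and write $L=Nt+r$ with $0\le r<t$. Then
\begin{equation}\label{eq:main}
\COE_L^{\,t}\eqd \mathrm S_t(N+1,r)\oplus \mathrm S_t(N,t-r),
\end{equation}
where all summands are independent and
\begin{equation}
\mathrm S_t(n,m)=\bigoplus_{s\in I_m,\ s>0}\B_n(s/t)\ \oplus\
\begin{cases}\COE_n&(m\text{ odd})\\ \emptyset&(m\text{ even}).\end{cases}
\end{equation}
\end{theorem}

The spectrum $\mathrm S_t(n,m)$ has $nm$ levels and takes the place of $\CUE_n^{\oplus m}$ in \eqref{eq:Rains}. In other words, time reversal locks Rains' matrices together in pairs, so that partners differ by rank one. A matrix left without a partner becomes a COE matrix.

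\section{Powers of the COE $(\beta=1)$}\label{sec:COE}

We first compute the joint density of a block, and then write its generating functional as a determinant. Last, we show that the Pfaffian generating functional of $\COE_L^{\,t}$ is a product of these determinants and of at most two smaller Pfaffians.

\subsection{Joint density of a block}

\begin{lemma}\label{lem:density}
Label the levels of $\B_n(\gamma)$ as $0\le x_1<y_1<\dots<x_n<y_n<2\pi$. Their density is proportional to
\begin{equation}\label{eq:blockdensity}
\Delta(\bm x)\,\Delta(\bm y)\,\cos\Big[\gamma\Big(\pi-\sum_{j=1}^n(y_j-x_j)\Big)\Big].
\end{equation}
Moreover, $\mathrm{alt}\,\B_n(\gamma)\eqd\CUE_n$.
\end{lemma}

\begin{proof}
The change of variables is of the type used in Ref.~\cite{FR06}. For now let $z_j=e^{ix_j}$ be the eigenvalues of $V$, with $0\le x_1<\dots<x_n<2\pi$ and $x_{n+1}=x_1+2\pi$. Let $w_j$ be the squared modulus of the first component of the $j$th normalized eigenvector. Then $\bm x$ has density proportional to $\Delta(\bm x)^2$, and $\bm w$ is independent of $\bm x$ and uniform on the simplex.

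Since $VR_\varphi-V$ has rank one, the eigenvalues $\zeta_k=e^{iy_k}$ of $VR_\varphi$ satisfy
\begin{equation}\label{eq:secular}
\prod_{k=1}^n\frac{z-\zeta_k}{z-z_k}=1-\sum_{j=1}^n\frac{g_jz_j}{z-z_j},\qquad g_j=(e^{i\varphi}-1)w_j .
\end{equation}
The right side vanishes at $z=e^{iy}$ exactly when $\sum_jw_j\cot\frac{y-x_j}2=\cot\frac\varphi2$. Hence there is one root $y_j$ in each interval $(x_j,x_{j+1})$. Setting $z=0$ gives $\varphi=\sum_j(y_j-x_j)$, because both sides lie in $(0,2\pi)$. Taking residues gives
\begin{equation}\label{eq:residue}
g_j=\frac{\prod_k(\zeta_k-z_j)}{z_j\prod_{k\ne j}(z_k-z_j)}
=2ie^{i\varphi/2}\,\frac{\prod_k\sin\frac{y_k-x_j}2}{\prod_{k\ne j}\sin\frac{x_k-x_j}2}.
\end{equation}
Conversely, for any interlacing $\bm y$ these formulas define $\varphi\in(0,2\pi)$ and positive $w_j$, and \eqref{eq:secular} at $z=0$ shows that $\sum_jw_j=1$. So for fixed $\bm x$ the map $(\bm w,\varphi)\mapsto\bm y$ is a bijection onto the interlacing region.

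We have $\partial g_j/\partial y_k=ig_j\zeta_k/(\zeta_k-z_j)$. Cauchy's determinant gives the first of the identities
\begin{equation}
\Big|\det\frac{\partial\bm g}{\partial\bm y}\Big|=\frac{\Delta(\bm y)}{\Delta(\bm x)},\qquad
\Big|\det\frac{\partial\bm g}{\partial(w_1,\dots,w_{n-1},\varphi)}\Big|=\big(2\sin\tfrac\varphi2\big)^{n-1}.
\end{equation}
The second follows on replacing $g_n$ by $\sum_jg_j=e^{i\varphi}-1$. The power of the sine cancels against \eqref{eq:phi}, so $(\bm x,\bm y)$ has density proportional to $\Delta(\bm x)\Delta(\bm y)\cos[\gamma(\pi-\varphi)]$.

An unlabeled configuration of $2n$ points arises in two ways, according to which alternating subset belongs to $V$. The two values of $\varphi$ add up to $2\pi$, so the two ways have the same weight. This proves both claims.
\end{proof}

\subsection{Determinant representation of a block}

Let $0<\gamma<1/2$ and $\mC=\gamma+I_n$. The number $\eta=-i\cot\pi u$ is finite and is the same for all $u\in\mC$. Define
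\begin{equation}\label{eq:D}
D_\mC[f]=\det_{u,u'\in\mC}\left[\int_0^{2\pi}\!\!\int_0^{2\pi}f(x)f(y)\,e^{iux-iu'y}\,\big[\sgn(y-x)+\eta\big]\,dx\,dy\right].
\end{equation}
The next lemma is the key step. It shows that this complex determinant generates a \emph{positive} measure.

\begin{lemma}\label{lem:det}
$D_\mC[1]\ne0$, and $D_\mC[f]=D_\mC[1]\,G_{\B_n(\gamma)}[f]$.
\end{lemma}

\begin{proof}
Apply Andr\'eief's identity in $x$ and in $y$, and use \eqref{eq:vdm}. With $\bm x$ and $\bm y$ each increasing in $[0,2\pi)$,
\begin{equation}
D_\mC[f]=\int d\bm x\,d\bm y\,\prod_jf(x_j)f(y_j)\;\Delta(\bm x)\Delta(\bm y)\,e^{-i\gamma\sum_j(y_j-x_j)}\det_{j,k}\big[\sgn(y_k-x_j)+\eta\big].
\end{equation}
If no $y$ lies between two consecutive $x$'s, the last determinant has two equal rows. If no $x$ lies between two consecutive $y$'s, it has two equal columns. Only the two alternating orders remain.

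For $x_1<y_1<\dots<x_n<y_n$, subtracting consecutive rows gives the value $2^{n-1}(1+\eta)$. For $y_1<x_1<\dots<y_n<x_n$, the matrix is minus the transpose of the previous one with $\eta\to-\eta$, so the value is $(-1)^n2^{n-1}(1-\eta)$. Since $1\pm\eta=\mp ie^{\pm i\pi u}/\sin\pi u$, the choice $u=\gamma+(n-1)/2$ shows that the second value is $e^{-2\pi i\gamma}$ times the first.

Exchange the names $\bm x$ and $\bm y$ in the second order, and put $\varphi=\sum_j(y_j-x_j)$. The two contributions add up to $2^{n-1}(1+\eta)\Delta(\bm x)\Delta(\bm y)$ times
\begin{equation}
e^{-i\gamma\varphi}+e^{-2\pi i\gamma}e^{i\gamma\varphi}=2e^{-i\pi\gamma}\cos[\gamma(\pi-\varphi)].
\end{equation}
This is a nonzero constant multiple of \eqref{eq:blockdensity}.
\end{proof}

We will also need the Fourier form of \eqref{eq:D}. In $L^2(-2\pi,2\pi)$ one has $\sgn(s)+\eta=\sum_{v\in u+\Z}e^{ivs}/(i\pi v)$. Inserting this series and normalizing at $f=1$ gives, for $0<\gamma<1/2$,
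\begin{equation}\label{eq:fourier}
G_{\B_n(\gamma)}[f]=\Big(\prod_{u\in\mC}u\Big)\det_{u,u'\in\mC}\Bigg[\sum_{k+l=u'-u}\frac{f_kf_l}{u+k}\Bigg].
\end{equation}
Within an entry, the terms $(k,l)$ and $(l,k)$ combine according to
\begin{equation}\label{eq:pairing}
\frac1{u+k}+\frac1{u+l}=\frac{u+u'}{(u+k)(u+l)}.
\end{equation}

\subsection{Factorization of the Pfaffian}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Index the rows of \eqref{eq:vdm} by $tu$ with $u\in I_L/t$. By de Bruijn's formula~\cite{deBruijn}, the COE average $\langle\prod_jf(t\theta_j)\rangle$ is a constant multiple of the Pfaffian of
\begin{equation}\label{eq:A}
A_{uv}=\int_0^{2\pi}\!\!\int_0^{2\pi}\sgn(\theta'-\theta)\,f(t\theta)f(t\theta')\,e^{itu\theta+itv\theta'}\,d\theta\,d\theta',\qquad u,v\in I_L/t .
\end{equation}
When $L$ is odd, $A$ is bordered by the column $H_u=\int_0^{2\pi}f(t\theta)e^{itu\theta}d\theta$, the row $-H^T$ and a zero in the corner.

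Substitute $t\theta=x+2\pi m$ and $t\theta'=y+2\pi m'$, with $x,y\in[0,2\pi)$ and $0\le m,m'<t$. Then $\sgn(\theta'-\theta)=\sgn(m'-m)+\delta_{mm'}\sgn(y-x)$. Put $\omega_u=e^{2\pi iu}$, so that $\omega_u^t=(-1)^{L-1}$, and define
\begin{equation}
F_u=\int_0^{2\pi}f(x)e^{iux}dx,\qquad
J_{uv}=\int_0^{2\pi}\!\!\int_0^{2\pi}\sgn(y-x)f(x)f(y)e^{iux+ivy}\,dx\,dy .
\end{equation}
We obtain
\begin{equation}
t^2A_{uv}=J_{uv}\sum_m(\omega_u\omega_v)^m+F_uF_v\,\Sigma_{uv},\qquad
\Sigma_{uv}=\sum_{m,m'}\sgn(m'-m)\,\omega_u^m\omega_v^{m'} .
\end{equation}
For $v\notin\Z$ the sum over $m'$ is geometric, and
\begin{equation}\label{eq:Sigma}
\Sigma_{uv}=i\cot(\pi v)\sum_m(\omega_u\omega_v)^m-\frac{1+\omega_v^t}{1-\omega_v}\sum_m\omega_u^m .
\end{equation}
If also $u\notin\Z$, the last term vanishes. Indeed $\omega_v^t=-1$ for even $L$, and $\omega_u$ is a nontrivial $t$th root of unity for odd $L$. Since $(\omega_u\omega_v)^t=1$, we find for $u,v\notin\Z$ that
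\begin{equation}\label{eq:selection}
tA_{uv}=\begin{cases}J_{uv}+i\cot(\pi v)F_uF_v&(u+v\in\Z)\\0&(u+v\notin\Z).\end{cases}
\end{equation}

Integer indices occur only for odd $L$. In that case $H_u=F_u$ for $u\in\Z$, and $H_u=0$ otherwise. If $u,v\in\Z$, then $\Sigma_{uv}=0$ and $tA_{uv}=J_{uv}$. If $u\in\Z$ and $v\notin\Z$, Eq.~\eqref{eq:Sigma} gives $A_{uv}=-2H_uF_v/[t(1-\omega_v)]$. We remove these mixed entries by adding a multiple of the border column to column $v$, and the same multiple of the border row to row $v$. This changes neither the Pfaffian nor any other entry.

Now partition $I_L/t$ into classes modulo $\Z$. Write $tu=j-(L-1)/2$ with $0\le j<L$, and sort by the residue $a\in\{0,\dots,t-1\}$ of $j$. If $a<r$, the class has $N+1$ elements and mean $[a-(r-1)/2]/t$. If $a\ge r$, it has $N$ elements and, when nonempty, mean $[a-(t+r-1)/2]/t$. The classes are therefore
\begin{equation}\label{eq:classes}
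s/t+I_{N+1}\quad(s\in I_r),\qquad s/t+I_N\quad(s\in I_{t-r}),
\end{equation}
and in every case $|s/t|<1/2$. The matrix couples a class $\mC$ only to $-\mC$, and the border only to the class of integers. Up to a constant, the Pfaffian is thus a product of factors of two kinds.

A class $\mC=s/t+I_n$ with $s>0$ is distinct from $-\mC$. The submatrix on $\mC\cup(-\mC)$ has zero diagonal blocks, so its Pfaffian is $\pm\det[A_{u,-u'}]_{u,u'\in\mC}$. By \eqref{eq:selection} this equals $\pm t^{-n}D_\mC[f]$, which by Lemma~\ref{lem:det} is a constant times $G_{\B_n(s/t)}[f]$.

A class with $s=0$ is $\mC=I_n$. For even $n$ it consists of half-odd integers, and the cotangent in \eqref{eq:selection} vanishes. For odd $n$ it is the class of integers and carries the border $F_u$. In both cases the factor is a constant times de Bruijn's Pfaffian of $[J_{uv}]_{u,v\in I_n}$, hence a constant times $G_{\COE_n}[f]$.

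The generating functionals of the two sides of \eqref{eq:main} are therefore proportional. Both equal one at $f=1$, so they coincide.
\end{proof}

\subsection{Squares and late times}

For $t=2$, Theorem~\ref{thm:main} gives $\COE_{2n+1}^{\,2}\eqd\COE_{n+1}\oplus\COE_n$ and $\COE_{2n}^{\,2}\eqd\B_n(1/4)$. Together with Lemma~\ref{lem:density}, this proves \eqref{eq:squares}.

The endpoint $\gamma=0$ is classical. Gunson's identity~\cite{Gunson,FR01} states that, for $2n$ points on the circle with alternating subsets $\bm x$ and $\bm y$, the sum of $\Delta(S)\Delta(S^c)$ over all $n$-element subsets $S$ equals $2^n\Delta(\bm x)\Delta(\bm y)$. Hence
\begin{equation}\label{eq:gunson}
\B_n(0)\eqd\COE_n\oplus\COE_n .
\end{equation}

For $t\ge L$ all blocks have $n=1$. The spectrum of $U^t$ then consists of $\lfloor L/2\rfloor$ \emph{independent pairs} $\{x_s,x_s+\varphi_s\}$, indexed by the positive $s\in I_L$, and one more independent uniform point if $L$ is odd. Here $x_s$ is uniform, and $\varphi_s$ is independent of it with density proportional to $\cos[s(\pi-\varphi)/t]$. These pairs carry all the correlations that survive beyond the Heisenberg time.

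As a check, take $f=2+2\cos x$ in \eqref{eq:fourier} with $n=1$. Each pair contributes a factor $4-2s^2/(t^2-s^2)$ to $\mK_1$. For fixed $L\ge2$ and $t\to\infty$, this gives $1-L^{-1}\log_2\mK_1\sim(L^2-1)/(48\,t^2\ln2)$. The constant $1/(48\ln2)=0.03006\ldots$ agrees with the value $0.030$ fitted numerically in Ref.~\cite{IVF}.

\section{Indecomposability and other Dyson indices}\label{sec:other}

We say that a random spectrum \emph{splits} if it has the law of a superposition of two independent nonempty spectra.

\begin{theorem}\label{thm:split}
(a) No summand $\B_n(s/t)$ or $\COE_n$ in Theorem~\ref{thm:main} splits.

(b) Let $\beta>0$. If the $t$th power of the $L$-level circular ensemble with index $\beta$ splits, then $j\beta/2\in\{1,\dots,t-1\}$ for some integer $1\le j<L$. In particular, it never splits for irrational $\beta$. For $L=3$ and $t=2$, it splits if and only if $\beta\in\{1,2\}$.
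\end{theorem}

Call a monomial $f_{k_1}\cdots f_{k_m}$ \emph{primitive} if the $k_j$ sum to zero and no proper nonempty subfamily of them does.

\begin{lemma}\label{lem:primitive}
Let $X$ be a rotation-invariant spectrum of $m$ levels. If $X\eqd X'\oplus X''$ with both parts nonempty, then both parts are rotation invariant and $G_X$ contains no primitive monomial.
\end{lemma}

\begin{proof}
The sizes of $X'$ and $X''$ are independent and have constant sum, so they are deterministic. Restrict to finitely many variables $f_k$, including $f_0$, and substitute $f_k\to\omega^kf_k$. Then $G_{X'}$ and $G_{X''}$ become Laurent polynomials in $\omega$ over an integral domain, and their product does not depend on $\omega$. Each therefore involves a single power of $\omega$. Each also contains a pure power of $f_0$ with coefficient one, so that power of $\omega$ is zero. Thus both parts are rotation invariant, and every monomial of $G_X$ is a product of two nonconstant monomials whose indices sum to zero.
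\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
(b) The Morris integral~\cite{ForresterBook} states that, for real $a,b$ with $a+b>-1$ and for $\lambda\ge0$,
\begin{equation}
\int_{[-\pi,\pi]^n}\frac{d\bm\theta}{(2\pi)^n}\,\Delta(\bm\theta)^{2\lambda}\prod_{l=1}^ne^{i(a-b)\theta_l/2}|1+e^{i\theta_l}|^{a+b}
=\prod_{j=0}^{n-1}\frac{\Gamma(1+a+b+j\lambda)\,\Gamma(1+\lambda+j\lambda)}{\Gamma(1+a+j\lambda)\,\Gamma(1+b+j\lambda)\,\Gamma(1+\lambda)} .
\end{equation}
Use rotation invariance to fix $\theta_L=\pi$, and take $n=L-1$, $\lambda=\beta/2$, $a=\lambda+t$ and $b=\lambda-t$. Dividing by the case $t=0$ gives
\begin{equation}
\big\langle e^{it[\theta_1+\dots+\theta_{L-1}-(L-1)\theta_L]}\big\rangle
=(-1)^{t(L-1)}\prod_{j=1}^{L-1}\frac{\Gamma(1+j\beta/2)^2}{\Gamma(1+j\beta/2+t)\,\Gamma(1+j\beta/2-t)} .
\end{equation}
Up to a factor $L$, this is the coefficient of the primitive monomial $f_1^{L-1}f_{1-L}$. It vanishes only if some $j\beta/2$ is an integer smaller than $t$, so Lemma~\ref{lem:primitive} gives the stated condition. For $L=3$ and $t=2$ the condition leaves $\beta=1$ and $\beta=2$. These cases split by \eqref{eq:squares} and \eqref{eq:Rains}.

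(a) For $\COE_n$, apply (b) with $t=1$. For $\B_n(\gamma)$ with $0<\gamma<1/2$, let $d_1=\dots=d_{n-1}=1$ and $d_n=1-n$. Take an integer $M>4n$ and set $k_j=M^j$, $l_j=d_j-M^j$. A subfamily of these $2n$ integers whose sum has modulus less than $n$ must be a union of pairs $\{k_j,l_j\}$. It follows that $\prod_jf_{k_j}f_{l_j}$ is primitive.

It also follows that, in \eqref{eq:fourier}, this monomial can only come from a permutation $\sigma$ of $\mC$ with displacements $d_1,\dots,d_n$. The only such permutation is the cyclic shift. By \eqref{eq:pairing}, the coefficient is $\pm\prod_uu\,(u+\sigma(u))$ times a sum of products of $n$ factors $1/[(u+k_j)(u+l_j)]$. All these factors are negative, so the sum is nonzero. The prefactor is nonzero because $2\gamma\notin\Z$. Lemma~\ref{lem:primitive} completes the proof.
\end{proof}

For the CSE, part (b) shows that the square never splits, where each Kramers doublet is counted once. There is a second obstruction near $t=L$. A decomposition into independent blocks of at most $m$ levels implies $\langle|\sum_je^{it\theta_j}|^2\rangle\le mL$, since the blocks are rotation invariant. For the CSE, this average divided by $L$ tends to $\frac\tau2-\frac\tau4\ln|1-\tau|$ when $t/L\to\tau\in(0,2)$ with $\tau\neq1$~\cite{Mehta}, and the limit is unbounded near $\tau=1$. Thus no bound on the block sizes can hold for all $L$ and all $t\ge L$, whereas for the COE the bound is two.

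\section{Distance from independent phases $(\beta=1,2)$}\label{sec:distance}

\subsection{Asymptotic joint density}

When $t$ is proportional to $L$, the spectrum of $U^t$ consists of many blocks of bounded size. An observer who sees only the spectrum does not know which levels belong together. We now determine how much of the structure remains visible.

Recall that $\langle|\tr U^t|^2\rangle/L\to\mathtt k_\beta(\tau)$ as $t/L\to\tau>0$, where~\cite{Mehta}
\begin{equation}\label{eq:dyson}
\mathtt k_2(\tau)=\min(\tau,1),\qquad
\mathtt k_1(\tau)=\begin{cases}2\tau-\tau\ln(1+2\tau)&(\tau\le1)\\[2pt] 2-\tau\ln\frac{2\tau+1}{2\tau-1}&(\tau\ge1).\end{cases}
\end{equation}
Put $\kappa_k=\mathtt k_\beta(k\tau)$. Then $0<\kappa_k\le1$ and $1-\kappa_k=O(k^{-2})$. Let $P_0$ be the law of $L$ independent uniform angles. Let $\rho_L$ be the density, relative to $P_0$, of the eigenangles of $U^t$ listed in random order.

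\begin{theorem}\label{thm:density}
Let $\beta\in\{1,2\}$, $L\to\infty$ and $t/L\to\tau\in(0,\infty)$. Then
\begin{equation}\label{eq:LR}
\|\rho_L-\Lambda_L\|_{L^2(P_0)}\to0,\qquad
\Lambda_L=\prod_{k\ge1}\frac1{\kappa_k}\exp\Big[-\Big(\frac1{\kappa_k}-1\Big)\frac{|T_k|^2}L\Big].
\end{equation}
The laws $\rho_LP_0$ and $P_0$ are mutually contiguous. With $E_1,E_2,\dots$ independent exponential variables of mean one,
\begin{equation}\label{eq:TV}
d_{\rm TV}(\rho_LP_0,P_0)\to\frac12\,\E\,|\Lambda-1|<1,\qquad \Lambda=\prod_{k\ge1}\kappa_k^{-1}e^{-(\kappa_k^{-1}-1)E_k}.
\end{equation}
\end{theorem}

Dyson's two-point form factor thus fixes the entire asymptotic law of the spectrum of $U^t$. Mutual contiguity means that a sequence of events has probability tending to zero under one law exactly when it does so under the other.

For the COE the limit \eqref{eq:TV} is positive at every finite $\tau$, because $\kappa_1<1$. For the CUE with $1/2\le\tau<1$, only $k=1$ contributes and the limit is $(1-\tau)\tau^{\tau/(1-\tau)}$. For example, at $t=L/2$ the many-body SFF is $3^{L/2}$~\cite{IVF}, exponentially smaller than the value $2^L$ for independent phases. Yet the two models can be coupled so that the many-body spectra of $\mU^t$ are identical with probability tending to $3/4$.

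\subsection{A bound on the block functional}

The proof of Theorem~\ref{thm:density} rests on the following inequality. For the COE, this is where the matrix form of the blocks is used.

\begin{lemma}\label{lem:bound}
For each $n$ there is $\epsilon>0$ with the following property. If $X$ is $\CUE_n$, $\COE_n$ or $\B_n(\gamma)$ with $0\le\gamma\le1/2$, and $m$ is its number of levels, then every trigonometric polynomial $f$ satisfies
\begin{equation}\label{eq:bound}
|G_X[f]|^2\le\Big(\sum_{k\in\Z}\frac{|f_k|^2}{1+\epsilon k^2}\Big)^m .
\end{equation}
\end{lemma}

We write $\|f\|_2^2=\sum_k|f_k|^2$, and let $\mathcal H_-$ be the Hilbert space with norm $\|f\|_-^2=\sum_k|f_k|^2/(1+k^2)$. Suppose that $X$ is rotation invariant and $|G_X[f]|\le C\|f\|_-^m$. By polarization the associated multilinear form is bounded, so $G_X$ extends to $\mathcal H_-$ and is Lipschitz on bounded sets. Expanding the product gives, for $h_0=0$ and $\|h\|_-\le1$,
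\begin{equation}\label{eq:taylor}
G_X[1+h]=1-m\sum_{k\ge1}b_kh_kh_{-k}+O(\|h\|_-^3),\qquad b_k=1-\frac{\langle|T_k|^2\rangle}m=O(k^{-2}).
\end{equation}
All constants here depend only on $C$ and $m$.

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
For the CUE, $G_X[f]=\det[f_{j-l}]_{j,l=1}^n$. The arithmetic--geometric mean inequality for the squared singular values gives $|G_X[f]|^2\le[\sum_{|k|<n}(1-|k|/n)|f_k|^2]^n$, so $\epsilon=n^{-2}$ works. The COE case follows from the case $\gamma=0$ by \eqref{eq:gunson}. It remains to treat $G_\gamma=G_{\B_n(\gamma)}$. Constants below depend only on $n$.

\emph{Step 1: continuity on $\mathcal H_-$.} Let $0<\gamma<1/2$. The set $\mC+\Z$ has exactly one element $v_0$ with $|v_0|<1/2$. It equals $\gamma$ or $\gamma-1/2$ and belongs to $\mC$. In \eqref{eq:fourier}, the terms with $u+k=v_0$ form the rank-one matrix $v_0^{-1}f_{v_0-u}f_{u'-v_0}$, whose Fourier indices have modulus less than $n$.

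The rest of each entry is $O(\|f\|_-^2)$. Indeed, the boundedly many remaining terms with $\min(|k|,|l|)\le2n$ have $|u+k|\ge1/2$, and all other terms combine by \eqref{eq:pairing} into coefficients of size $O(1/|kl|)$. The determinant is affine in $1/v_0$, and the prefactor in \eqref{eq:fourier} contains $v_0$. Hence $|G_\gamma[f]|\le C\|f\|_-^{2n}$ uniformly in $\gamma$. The normalized density \eqref{eq:blockdensity} is continuous in $\gamma$, so the bound also holds at $\gamma=0$ and $\gamma=1/2$. It follows that $G_\gamma[f]$ is jointly continuous on $[0,1/2]\times\mathcal H_-$.

\emph{Step 2: an $L^2$ bound.} For $f\in L^2$ the extension of $G_\gamma$ is still the ensemble average, because the density is bounded. Let $\Phi(\bm x)=\prod_{j=1}^nf(x_j)$. Both $V$ and $VR_\varphi$ are Haar distributed, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|G_\gamma[f]|=|\langle\Phi(\bm x)\Phi(\bm y)\rangle|\le\langle|\Phi|^2\rangle_{\CUE_n}\le\|f\|_2^{2n}.
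\end{equation}
The last step is Hadamard's inequality for the Gram determinant of the functions $f(x)e^{ijx}$, $1\le j\le n$.

Suppose that $f\ne0$ and equality holds throughout. Then $\Phi(\bm x)=c\,\overline{\Phi(\bm y)}$ for almost all interlacing pairs. The set of such pairs is open, so by Fubini's theorem $\Phi$ is almost everywhere constant near each configuration of $n$ distinct points. The space of these unordered configurations is connected. Hence $\Phi$ is almost everywhere a nonzero constant, and so is $f$.

\emph{Step 3: functions close to a constant.} By the parallelogram law,
\begin{equation}
\langle|T_k|^2\rangle+\big\langle|\tr V^k-\tr(VR_\varphi)^k|^2\big\rangle=4\min(k,n)\le4n .
\end{equation}
Both terms on the left are positive, since the $2n$ levels have a joint density. Thus $|b_k|<1$ for each $k\geq 1$, and by continuity $\sup_\gamma|b_k|<1$. Together with $b_k=O(k^{-2})$, this gives $\epsilon_0>0$ such that $|b_k|\le(1+2\epsilon_0k^2)^{-1}$ for all $k$ and $\gamma$. There is then $c>0$ such that $(1+\epsilon k^2)^{-1}-|b_k|\ge c/(1+k^2)$ for all $k\ge1$ and $\epsilon\le\epsilon_0$. This margin absorbs the cubic error in \eqref{eq:taylor}. So there is $\delta>0$ such that
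\begin{equation}\label{eq:local}
|G_\gamma[1+h]|\le1+n\sum_{k\ne0}\frac{|h_k|^2}{1+\epsilon k^2}\le\Big(1+\sum_{k\ne0}\frac{|h_k|^2}{1+\epsilon k^2}\Big)^n
\end{equation}
whenever $h_0=0$, $\|h\|_-\le\delta$ and $\epsilon\le\epsilon_0$.

\emph{Step 4: compactness.} If no $\epsilon$ works, there are $\epsilon_j\to0$, $\gamma_j$ and $f^{(j)}$ with $\sum_k|f^{(j)}_k|^2/(1+\epsilon_jk^2)=1$ and $|G_{\gamma_j}[f^{(j)}]|>1$. Pass to a subsequence along which $\gamma_j\to\gamma$ and each Fourier coefficient converges. By Fatou's lemma the limit $f$ has $\|f\|_2\le1$. The convergence holds in $\mathcal H_-$, because
\[
\sum_{|k|>M}\frac{|f_k^{(j)}|^2}{1+k^2}\le M^{-2}+\epsilon_j .
\]
Step 1 gives $|G_\gamma[f]|\ge1$, so by Step 2 the function $f$ is a constant of modulus one. Then $f^{(j)}/f_0^{(j)}=1+h^{(j)}$ with $\|h^{(j)}\|_-\to0$. By homogeneity, \eqref{eq:local} gives $|G_{\gamma_j}[f^{(j)}]|\le1$ for large $j$, a contradiction.
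\end{proof}

\subsection{Second moment of the density}

We compare the second moment of $\rho_L$ with that of $\Lambda_L$, in the spirit of small subgraph conditioning for random graphs~\cite{Janson}. Han and Niles-Weed~\cite{HNW} obtained related dimension-free second moment bounds for randomly permuted independent variables. In our case the variables within a block are dependent.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Let $G_L$ be the generating functional of the spectrum of $U^t$. By Theorem~\ref{thm:main} or Eq.~\eqref{eq:Rains}, it is a product of at most $L$ block functionals, and the block sizes $m_a$ are bounded as $L\to\infty$. One value of $\epsilon$ in Lemma~\ref{lem:bound} therefore serves for all blocks. With $\lambda_k=(1+\epsilon k^2)^{-1}$,
\begin{equation}\label{eq:global}
|G_L[f]|^2\le\Big(\sum_k\lambda_k|f_k|^2\Big)^L,\qquad f\in\mathcal H_- .
\end{equation}

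Let $\xi_k$, $k\in\Z$, be independent standard complex Gaussians. Then $\xi=\sum_k\xi_ke^{ikx}$ lies in $\mathcal H_-$ almost surely. Since $\rho_L$ is symmetric, Wick's theorem and Parseval's identity give $\|\rho_L\|^2=\E|G_L[\xi]|^2/L!$. To justify this, keep only the modes $|k|\le M$ and let $M\to\infty$, using \eqref{eq:global} for domination.

Write $\xi=\xi_0+\xi'$ and factor out $\xi_0^L$. The phase of $\xi_0$ can be absorbed into $\xi'$, and the weight $|\xi_0|^{2L}/L!$ turns the exponential variable $|\xi_0|^2$ into a gamma variable. Thus
\begin{equation}\label{eq:gaussian}
\|\rho_L\|^2=\E\,\big|G_L\big[1+\xi'/\sqrt{W_L}\,\big]\big|^2 ,
\end{equation}
where $W_L$ is the sum of the first $L+1$ terms of a sequence of independent unit exponentials, independent of $\xi'$.

Almost surely $W_L/L\to1$. Apply \eqref{eq:taylor} to each block. For fixed $\xi'$ the error per block is $O(L^{-3/2})$. The blocks are independent and their traces have mean zero, so
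\[
\frac1L\sum_am_ab_k^{(a)}=1-\frac{\langle|\tr U^{kt}|^2\rangle}{L}\to1-\kappa_k ,
\]
and the left side is $O(k^{-2})$ uniformly in $L$. Hence, almost surely,
\begin{equation}
G_L\big[1+\xi'/\sqrt{W_L}\,\big]\to\exp\Big[-\sum_{k\ge1}(1-\kappa_k)\xi_k\xi_{-k}\Big].
\end{equation}

Put $Y=\sum_{k\ne0}\lambda_k|\xi_k|^2$. By \eqref{eq:global}, the integrand of \eqref{eq:gaussian} is at most $(1+Y/W_L)^L$, which tends to $e^Y$ almost surely. Since $\E\,W_L^{-d}=(L-d)!/L!$ for $0\le d\le L$,
\begin{equation}
\E\,(1+Y/W_L)^L=\sum_{d=0}^L\frac{\E\,Y^d}{d!}\to\E\,e^Y=\prod_{k\ne0}\frac1{1-\lambda_k}<\infty .
\end{equation}
The generalized dominated convergence theorem therefore applies to \eqref{eq:gaussian}. For $0\le b<1$ one has $\E|e^{-b\xi_k\xi_{-k}}|^2=1/(1-b^2)$. Applying Fatou's lemma to the product over $k$, we conclude that
\begin{equation}\label{eq:Z}
\lim_{L\to\infty}\|\rho_L\|^2\le Z,\qquad Z=\prod_{k\ge1}\frac1{\kappa_k(2-\kappa_k)}<\infty .
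\end{equation}

Next, under either law, $(T_1,\dots,T_M)$ is a sum of independent, centered and uniformly bounded vectors. By the central limit theorem and rotation invariance, the variables $|T_k|^2/L$ converge jointly in distribution to $E_k$ under $P_0$, and to $\kappa_kE_k$ under $\rho_LP_0$. Under both laws the mean of $|T_k|^2/L$ is bounded uniformly in $k$ and $L$, so the modes $k>M$ contribute $O(1/M)$ in mean to $\ln\Lambda_L$. Also $0\le\Lambda_L\le\prod_k\kappa_k^{-1}<\infty$. Bounded convergence now gives
\begin{equation}
\int\Lambda_L^2\,dP_0\to\prod_{k\ge1}\frac{\kappa_k^{-2}}{2\kappa_k^{-1}-1}=Z,\qquad
\int\Lambda_L\,\rho_L\,dP_0\to\prod_{k\ge1}\frac{\kappa_k^{-1}}{2-\kappa_k}=Z .
\end{equation}
With \eqref{eq:Z}, we obtain $\limsup\|\rho_L-\Lambda_L\|^2\le Z-2Z+Z=0$, which is \eqref{eq:LR}.

Under $P_0$, the density $\rho_L$ is thus bounded in $L^2$ and converges in distribution to $\Lambda$. This gives the limit in \eqref{eq:TV} and shows that $\E\Lambda=1$. Since $\Lambda>0$ almost surely, that limit is less than one, and Le Cam's first lemma gives mutual contiguity.
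\end{proof}

\section{Shallow circuit realizations}\label{sec:circuits}

In Ref.~\cite{IVF}, the COE fermion model is approached numerically by random matchgate circuits of increasing depth. Theorem~\ref{thm:main} gives an exact realization of its spectrum at any prescribed integer time.

Divide the $L$ qubits into consecutive registers, one for each matrix $V$, each matrix $VR_\varphi$ and each COE matrix in \eqref{eq:main}. Every register has $n\le\lceil L/t\rceil$ qubits. Any $n\times n$ unitary is a product of at most $n$ layers of nearest-neighbor two-mode unitaries and one layer of phases~\cite{Clements}. Under the Jordan--Wigner transformation these become number-conserving matchgates and single-qubit phase gates~\cite{JM}. The many-body quasienergies are the subset sums of the single-particle ones.

Hence the full many-body spectrum of $\mU_1^t$ has the same law as the spectrum of a random circuit of depth at most $\lceil L/t\rceil+1$. No gate connects two registers. Partner registers run the same gates, apart from one impurity phase. For $t\ge L$, only single-qubit phase gates remain, with angles correlated in pairs. This is a statement about spectra at time $t$ and its multiples. It does not reproduce eigenvectors, or correlations with other times.

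\section{Discussion and Conclusion}\label{sec:conclusion}

The factorization of the free-fermion SFF in the unitary class is a sign of independence in the spectrum, and we have shown that this independence survives time-reversal symmetry. Every power of a COE matrix has the spectrum of a superposition of independent, indecomposable blocks with an explicit matrix model. Rotation invariance makes the Pfaffian factorize, but that alone would not give independent spectra. The additional fact is Lemma~\ref{lem:det}: the sign kernel forces the levels to alternate, and the two alternating orders combine into a positive cosine.

For $\beta=1,2$ and $t$ proportional to $L$, the decomposition also determines the asymptotic joint density of the spectrum of $U^t$. A single such spectrum cannot be distinguished from independent phases with probability tending to one, at any point of the ramp.

Two problems are left open. Theorem~\ref{thm:split}(b) is only a necessary condition, and we have not classified all triples $(\beta,L,t)$ with rational $\beta$ for which the spectrum splits. Theorem~\ref{thm:density} does not cover the CSE, whose form factor diverges at $\tau=1$. It would be interesting to know at which values of $\tau$ contiguity holds in that case.

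\end{document}
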